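\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\V}{\mathbb V}
\newcommand{\F}{\mathcal F}
\newcommand{\hT}{\widehat\Theta}
\newcommand{\eps}{\varepsilon}

\title{\bf Consistency and coverage of the multi-valued least squares estimator for stochastic differential equations under distribution uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For an equation driven by $G$-Brownian motion, the least squares estimator of a drift parameter depends on the prior, so one sample gives a set of estimates. We study the set produced by all volatility scenarios in $[\underline\sigma,\bar\sigma]$ with at most $k_n$ switches, from $n$ observations on $[0,T]$, $T=\Delta\sqrt n$. It shrinks to the true parameter quasi surely if and only if $k_n=o(T)$. If $k_n/T\to\infty$, it fills the interior of the parameter space. For nondecreasing $k_n\ge1$, it contains the true parameter for all large $n$, quasi surely, if and only if
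\[
\sum_n\frac{\sqrt{k_n}}{n}\,e^{-\lambda k_n}<\infty,\qquad
\lambda=\frac12\Big(\frac{\bar\sigma}{\underline\sigma}-\frac{\underline\sigma}{\bar\sigma}\Big)^2 .
\]
Otherwise it misses the true parameter infinitely often under every prior. The criterion depends neither on the drift nor on the true volatility. The Ornstein--Uhlenbeck process serves as an example.

\medskip\noindent
{\small\bf Key words:} $G$-SDE; sublinear expectation; multi-valued least squares estimator; strong consistency; integral test; truncated variation.

\medskip\noindent{\small\bf MR Subject Classification:} 62M05, 60H10, 60F15.
\end{abstract}

\section{Introduction}

A diffusion is usually recorded at discrete times, and least squares is the simplest way to estimate its drift from such a record. For the classical theory see Kasonga \cite{Ka} and Florens-Zmirou \cite{FZ}. When the noise level varies in time, each squared residual is divided by its variance. The estimator therefore requires a description of the volatility.

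Under Knightian uncertainty the observer has many such descriptions. The volatility is only known to lie in a band, and each path in the band defines a prior (see Epstein and Ji \cite{EJ}). Peng's sublinear expectation and $G$-Brownian motion \cite{P} provide the calculus for this situation. Within that theory, Jin and Peng \cite{JP} studied unbiased estimation for maximal distributions. Hu et al.\ \cite{HLWZ} and Zhao and Zhao \cite{ZZ} studied the long-time behaviour of equations driven by $G$-Brownian motion ($G$-SDEs). Fei and Fei \cite{FF} introduced the least squares estimator (LSE) for a $G$-SDE and gave a strong consistency theorem for stationary ergodic solutions. In their theorem the weights come from the volatility that generates the data. They remark in their conclusion that an observer with many priors obtains many values of the estimator.

This remark suggests two questions. How large is the set of these values, and is the true parameter one of them? We have not found either question in the literature on $G$-SDEs. The closest earlier object is the set of weighted regression estimates, whose geometry for a fixed sample was described by Gilstein and Leamer \cite{GL}. The use of a range of estimates as a confidence set goes back to Hartigan \cite{Ha}; see also Kuchibhotla et al.\ \cite{KBW}. There the subsamples are chosen independently of the data. Here the extreme estimates come from switching times that depend on the whole record.

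In this paper we answer both questions, measuring the size of the family of priors by the number $k$ of volatility switches it allows. Thus $k=0$ gives the constant volatilities used in the simulations of \cite{FF}, and $k=n-1$ gives all weights in the band. The set of estimates lies within a distance of exact order $\min\{1,\sqrt{k/T}\}$ of the true parameter, once $k\ge\log\log n$. In particular, it is not consistent when all priors are allowed. Our main result is a necessary and sufficient condition for the set to contain the true parameter eventually. For fixed $k$ we also find the exact exponential rate in $k$ of the upper capacity of a miss. We assume no stationarity, and the true volatility need not be one of the scenarios.

The proofs reduce coverage to a comparison between the terminal value of a Brownian motion and the largest total of $m$ of its disjoint falls. We use the known renewal structure of Brownian extrema and truncated variation (Taylor \cite{Ta}, Neveu and Pitman \cite{NP}, {\L}ochowski and Mi{\l}o\'s \cite{LM}), and Lundberg's method from ruin theory \cite{AA}. The results of \cite{LM} are laws of large numbers and central limit theorems. We need large deviations over all truncation levels at once, with the correct polynomial factor. These are Lemmas \ref{Lup} and \ref{Llow}. They lead to a test of Kolmogorov--Erd\H{o}s type \cite{Er}.

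Section 2 contains preliminaries. Section 3 states and proves the theorems, using lemmas that are established in Section 4. Section 5 treats an example, and Section 6 concludes.

\section{Preliminaries on sublinear expectation and Brownian paths}

Fix $0<\underline\sigma<\bar\sigma$ and put
\[
\kappa=\bar\sigma^2/\underline\sigma^2,\qquad q=\kappa-1,\qquad
\lambda=\frac{q^2}{2\kappa}=\frac12\Big(\frac{\bar\sigma}{\underline\sigma}-\frac{\underline\sigma}{\bar\sigma}\Big)^2 .
\]
Let $B$ be the coordinate process on the space of continuous real paths starting at $0$, with filtration $(\F_t)$. Let $\mathcal P$ be the set of laws under which $B$ is a martingale with
$\underline\sigma^2dt\le d\langle B\rangle(t)\le\bar\sigma^2dt$.
Under $\hat{\mathbb E}=\sup_{P\in\mathcal P}E_P$, the process $B$ is a $G$-Brownian motion \cite{DNS,P}. The upper capacity is $\V=\sup_{P\in\mathcal P}P$. A property holds quasi surely (q.s.) if it holds almost surely under every $P\in\mathcal P$. Positive constants $c,C$ may change from line to line. They never depend on $P$, $n$, $k$ or $m$.

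\begin{definition}
A statement indexed by $n$ holds {\rm overwhelmingly} if, for every $p$, it fails with probability $O(n^{-p})$ uniformly in $P\in\mathcal P$. We write $Z=O_*(y)$ if $\|Z\|_{L^p(P)}\le C_py$ for all $p\ge1$ and $P\in\mathcal P$. The statement and the variable may depend on $P$.
\end{definition}

By the Borel--Cantelli lemma, an overwhelming statement holds q.s.\ for all large $n$. By Markov's inequality, the maximum of polynomially many variables that are uniformly $O_*(y)$ is overwhelmingly at most $yn^\eps$, for each $\eps>0$. By Burkholder's inequality, a sum of $N$ martingale differences that are uniformly $O_*(y)$ is $O_*(y\sqrt N)$. We use these facts without comment.

\begin{definition}
For a bounded function $g$ on $[0,t]$ and an integer $m\ge0$, let
\[
D_m(g;t)=\sup\sum_{j=1}^m\big(g(x_{2j-1})-g(x_{2j})\big),\qquad
V_m(g;t)=\sup\sum_{j=1}^m\big|g(x_{2j-1})-g(x_{2j})\big|,
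\]
where the suprema are over $0\le x_1\le\dots\le x_{2m}\le t$.
\end{definition}

Both quantities are nondecreasing in $m$ and $t$, and invariant under continuous nondecreasing changes of time. Also $0\le D_m\le V_m$, and $V_m$ is a seminorm in $g$. The next fact is folklore in discrete optimization.

\begin{lemma}\label{Lconc}
If $g$ is continuous, then $m\mapsto D_m(g;t)$ is concave.
\end{lemma}
\begin{proof}
Put $\Phi(x)=\sum_{j=1}^{2m+2}(-1)^{j+1}g(x_j)$. Let $y$ attain $D_{m+1}$. Let $x$ be a vector attaining $D_{m-1}$, with $0,0$ added in front and $t,t$ added at the end. The coordinatewise minimum $x\wedge y$ and maximum $x\vee y$ are nondecreasing vectors. The first begins with $0,0$ and the second ends with $t,t$. Hence
$D_{m-1}+D_{m+1}=\Phi(x\wedge y)+\Phi(x\vee y)\le2D_m$.
\end{proof}

In the rest of this section $W$ is a standard Brownian motion.

\begin{lemma}\label{Lsize}
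{\rm(i)} For a continuous local martingale $N$, $m\ge1$ and $A>0$,
\[
P\big(V_m(N;t)>5\sqrt{mA},\ \langle N\rangle(t)\le A\big)\le e^{-m}.
\]
{\rm(ii)} $P\big(D_m(W;1)<\sqrt m/5\big)\le e^{-m/60}$.

\noindent{\rm(iii)} Almost surely, for all large $t$ and all $m\ge\frac13\log\log t$,
\[
c\sqrt{mt}\le D_m(W;t)\le V_m(W;t)\le C\sqrt{mt}.
\]
\end{lemma}
\begin{proof}
(i) By the Dambis--Dubins--Schwarz theorem \cite{RY} and scaling, we may take $N=W$ and $t=A=1$. Let $\varrho_j$ be the successive times at which $W$ has moved by $r=m^{-1/2}$. Then $Ee^{-m\varrho_1}=1/\cosh\sqrt2<1/2$, so $P(\varrho_{3m}\le1)\le e^m8^{-m}\le e^{-m}$. If $\varrho_{3m}>1$, then $W$ is within $r$ of a step function of total variation at most $3mr$. In that case $V_m\le5mr$.

(ii) We have $D_m(W;1)\ge m^{-1/2}\sum_{j\le m}Z_j^-$ with independent standard normal $Z_j$. The right side is a $1$-Lipschitz function of $(Z_j)$ with mean $\sqrt{m/(2\pi)}$. Gaussian concentration gives the bound.

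(iii) Apply (i) and (ii) at $t=2^j$ with $400m$ in place of $m$. The probabilities are summable over $j$ and $m\ge\frac13\log\log2^{j-1}$. Now use $V_m\le V_{400m}$, $D_{400m}\le400D_m$ and monotonicity in $t$.
\end{proof}

We recall the decomposition of $W$ at a level $r>0$; compare \cite{LM,NP}. Put $\tau_0=0$ and
\[
\tau_j'=\inf\Big\{t>\tau_{j-1}:\max_{[\tau_{j-1},t]}W-W(t)=r\Big\},\qquad
\tau_j=\inf\Big\{t>\tau_j':W(t)-\min_{[\tau_j',t]}W=r\Big\}.
\]
Define continuous nondecreasing processes $H_r,K_r$, starting at $0$, as follows. On $[\tau_{j-1},\tau_j']$, $K_r$ is constant and
$H_r(t)-H_r(\tau_{j-1})=\max_{[\tau_{j-1},t]}W-W(\tau_{j-1})$.
On $[\tau_j',\tau_j]$, $H_r$ is constant and
$K_r(t)-K_r(\tau_j')=W(\tau_j')-\min_{[\tau_j',t]}W$.
Let $\xi_j$ and $\eta_j$ be the increases of $H_r$ and $K_r$ over $[\tau_{j-1},\tau_j]$, and let $N_r(t)=\#\{j:\tau_j'\le t\}$. The process $K_r$ is the downward truncated variation of $W$.

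\begin{lemma}\label{Lren}
{\rm(i)} $D_m(W;t)\le K_r(t)+mr$ for all $m$, with equality for $m=N_r(t)$.

\noindent{\rm(ii)} Let $r=1$. Then $\xi_1,\eta_1,\xi_2,\eta_2,\dots$ are independent exponential variables of mean $1$. The durations $\tau_j-\tau_{j-1}$ are i.i.d.\ and have a finite exponential moment. With
$Y_j=\sum_{i\le j}\xi_i-\kappa\sum_{i<j}\eta_i$,
\[
W(t)-qK_1(t)\le Y_j\quad(\tau_{j-1}\le t\le\tau_j),\qquad W(\tau_j')-qK_1(\tau_j')=Y_j-1 .
\]
\end{lemma}
\begin{proof}
By construction $0\le H_r-K_r-W\le r$, and the value at $\tau_j'$ is $r$. This gives the last display. It also gives $W(s)-W(u)\le K_r(u)-K_r(s)+r$ for $s\le u$, hence the inequality in (i). For equality, use the falls from the maximum on $[\tau_{j-1},\tau_j']$ to the minimum on $[\tau_j',\tau_j\wedge t]$, $j\le N_r(t)$.

The maximum of $W$ before its first fall of size $1$ is exponential with mean $1$ \cite{Ta}. The time $\tau_1'$ has an exponential tail, because it is at most the first integer $l$ with $W(l)-W(l-1)\le-1$. The strong Markov property and symmetry give the rest.
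\end{proof}

\section{Consistency and coverage of the set of least squares estimates}

We consider the $G$-SDE
\begin{equation}\label{SDE}
dX(t)=a(\theta^0,X(t))\,dt+dB(t),\qquad X(0)=x_0\in\mathbb R .
\end{equation}
This is the equation of \cite{FF} without the term $b(X)\,d\langle B\rangle$, as in the example there. Section 5 explains why we omit that term. A dot denotes a derivative in $\theta$.

\begin{assumption}\label{A}
{\rm(A1)} $\Theta$ is a compact interval and $\theta^0$ is an interior point.

\noindent{\rm(A2)} The derivatives $\partial_\theta^j\partial_x^la$, $0\le j\le3$, $0\le l\le2$, are continuous on $\Theta\times\mathbb R$, and bounded when $l\ge1$.

\noindent{\rm(A3)} $xa(\theta^0,x)\le C-\gamma x^2$ for some $\gamma>0$.

\noindent{\rm(A4)} $a(\theta,\cdot)\not\equiv a(\vartheta,\cdot)$ for $\theta\ne\vartheta$, and $\dot a(\theta,\cdot)\not\equiv0$ for every $\theta$.
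\end{assumption}

We use the sampling scheme of \cite{FF}: $T=T_n=\Delta\sqrt n$ with $\Delta>0$ fixed, $h=T/n$ and $t_i=ih$. Note that $Th=\Delta^2$. Write
\[
X_i=X(t_i),\qquad v_i(\theta)=X_i-X_{i-1}-a(\theta,X_{i-1})h .
\]
A {\sl scenario} is a vector $\sigma\in[\underline\sigma,\bar\sigma]^n$. It represents a prior whose volatility is $\sigma_i$ on $[t_{i-1},t_i)$. A {\sl switch} is an index $i$ with $\sigma_{i+1}\ne\sigma_i$. The least squares error of \cite{FF} for this scenario is
\[
\mathbb S_n(\theta,\sigma)=\sum_{i=1}^n\frac{v_i(\theta)^2}{\sigma_i^2h}.
\]
We define the {\sl multi-valued LSE} and its largest error by
\[
\hT_n(k)=\bigcup_{\sigma\text{ with at most $k$ switches}}\ \operatorname*{arg\,min}_{\theta\in\Theta}\mathbb S_n(\theta,\sigma),
\qquad
\rho_n(k)=\max_{\theta\in\hT_n(k)}|\theta-\theta^0| .
\]
We work with the weights $w_i=\bar\sigma^2/\sigma_i^2\in[1,\kappa]$. Let $\mathcal W_n(k)$ be the set of weight vectors with at most $k$ switches.

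The proofs use the quantities
\[
M(t)=\int_0^t\dot a(\theta^0,X(s))\,dB(s),\qquad A_n=\langle M\rangle(T_n),\qquad e_n(k)=\kappa\sqrt{k+1}\,T^{1/4}.
\]
Lemma \ref{Lavg} gives $cT\le A_n\le CT$ overwhelmingly. So under each $P\in\mathcal P$ we have $M(t)=W(\langle M\rangle(t))$ for a standard Brownian motion $W$. Lemma \ref{Lred} describes $\hT_n(k)$ through the path of $W$ on $[0,A_n]$, up to the error $e_n(k)$. A change of time preserves the number of switches, which is why the answers below do not depend on the prior.

\begin{theorem}\label{T1}
Let Assumption \ref{A} hold.

\noindent{\rm(i)} Quasi surely, for all large $n$ and all integers $k\ge\log\log n$,
\[
c\min\{1,\sqrt{k/T}\}\le\rho_n(k)\le C\min\{1,\sqrt{k/T}\}.
\]
Hence $\rho_n(k_n)\to0$ q.s.\ if $k_n=o(T)$, and $\limsup_n\rho_n(k_n)>0$ q.s.\ otherwise.

\noindent{\rm(ii)} If $k_n/T\to\infty$, then q.s.\ every compact subset of the interior of $\Theta$ is contained in $\hT_n(k_n)$ for all large $n$.
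\end{theorem}
\begin{proof}
(i) Let $\eps_0$ be the constant of Lemma \ref{Lred}. For $\log\log n\le k\le\eps_0T$, combine Lemma \ref{Lred}(a) with Lemma \ref{Lsize}(iii) at $t=A_n\le n$. The error $e_n(k)$ is $o(\sqrt{kT})$ uniformly in $k$. The other values of $k$ are handled by the monotonicity of $\rho_n(k)$ in $k$ and the boundedness of $\Theta$.

(ii) Fix a small $\delta>0$. By Lemmas \ref{Lmin} and \ref{Lsteer}, q.s.\ for large $n$ there are weights $w^\vartheta\in\mathcal W_n(k_n)$, continuous in $\vartheta\in\Theta$, whose LSE is unique and within $C\delta$ of $\vartheta$. A unique minimizer on a compact set depends continuously on the weights. By the intermediate value theorem, $\hT_n(k_n)$ contains every point of $\Theta$ at distance at least $C\delta$ from the endpoints. Let $\delta\to0$ along a sequence.
\end{proof}

The following is our main result.

\begin{theorem}\label{T2}
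Let Assumption \ref{A} hold, and let $k_n\ge1$ be nondecreasing integers. If
\begin{equation}\label{series}
\sum_{n\ge1}\frac{\sqrt{k_n}}{n}\,e^{-\lambda k_n}
\end{equation}
converges, then q.s.\ $\theta^0\in\hT_n(k_n)$ for all large $n$. If it diverges, then q.s.\ $\theta^0\notin\hT_n(k_n)$ for infinitely many $n$.
\end{theorem}
\begin{proof}
Fix $P\in\mathcal P$. Almost surely, for large $n$, the conclusions of Lemma \ref{Lred} hold and $A_n\le n\le A_n^3$.

{\sl Convergent case.} Here $k_n\to\infty$. Replacing $k_n$ by $\min\{k_n,1+\lfloor\log_2n\rfloor\}$ shrinks the sets and preserves convergence. So we may assume $k_{2^j}\le j+1$. Put $m_j=\lfloor k_{2^j}/2\rfloor+1$.

Suppose that $n$ is large, $\theta^0\notin\hT_n(k_n)$ and $A_n\in[2^j,2^{j+1}]$. Then $n\ge2^j$, so $\theta^0\notin\hT_n(k_{2^j})$. Since $T\asymp2^j$, we have $k_{2^j}\le\eps_0T$ and $e_n(k_{2^j})\le(2^j/m_j)^{1/2}$. By Lemma \ref{Lred}(c), for $g=W$ or $g=-W$,
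\[
g(t)\ge qD_{m_j}(g;t)-(2^j/m_j)^{1/2}\quad\text{for some }t\in[2^j,2^{j+1}].
\]
By scaling and Lemma \ref{Lup}, this event has probability at most $C\sqrt{k_{2^j}}\,e^{-\lambda k_{2^j}}$. These bounds are summable by Cauchy condensation. So only finitely many $j$ occur, and hence only finitely many $n$.

{\sl Divergent case.} Put $k_n^-=\lceil(2\lambda)^{-1}\log\log(n+2)\rceil$. Replacing $k_n$ by $\max\{k_n,k_n^-\}$ enlarges the sets and preserves divergence. Indeed, either finitely many terms change, or the new sequence equals $k_n^-$ for infinitely many $n$. For each such $n$ the $n$th partial sum is at least $e^{-\lambda k_n^-}\log n\ge c\sqrt{\log n}$. So we may assume $k_n\ge k_n^-$.

Let
\[
r_j=(j!)^3,\qquad s_j=r_j^2/j,\qquad n_j=s_{j+1}^3,\qquad m_j=\lfloor k_{n_j}/2\rfloor .
\]
For large $j$ we have $m_j\ge c\log j$ and $\log(n_{j+1}/n_j)\le C\log j$. Grouping the terms of \eqref{series} between $n_j$ and $n_{j+1}$ gives
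\[
\sum_j\sqrt{m_j}\,e^{-2\lambda m_j}\log j=\infty .
\]
The terms with $m_j>j$ have a finite sum, so we keep only large $j$ with $m_j\le j$.

For each of these $j$, apply Lemma \ref{Llow} with $m=m_j$ and $R=j$ to the Brownian motion $r_j^{-1}(W(s_j+r_j^2\,\cdot)-W(s_j))$. Since $s_j+Lj^3r_j^2\le s_{j+1}$, the events $\{\zeta\le Lm_jj^2\}$ so obtained are independent. Their probabilities have an infinite sum, so infinitely many of them occur.

The oscillation of $W$ on $[0,s_j]$ exceeds $r_j$ with probability at most $2e^{-j/8}$, hence only finitely often. The last assertion of Lemma \ref{Llow} therefore gives, for infinitely many $j$, a time $t\in[s_j,s_{j+1}]$ with
\[
W(t)-qD_{m_j}(W;t)\ge r_j .
\]
Choose $n$ with $A_n\le t<A_{n+1}$. Then $n\le A_n^3\le n_j$, so $\lfloor k_n/2\rfloor\le m_j\le j$. Also $cs_j\le T_n\le Cs_{j+1}$, so $k_n\le\eps_0T_n$ and $e_n(k_n)=o(r_j)$. The oscillation of $W$ on $[A_n,A_{n+1}]$ is at most $1$. Thus
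\[
W(A_n)-qD_{\lfloor k_n/2\rfloor}(W;A_n)\ge r_j-1>e_n(k_n),
\]
and $\theta^0\notin\hT_n(k_n)$ by Lemma \ref{Lred}(b). These $n$ tend to infinity with $j$.
\end{proof}

For example, let $k_n=\lceil\lambda^{-1}(\log\log n+\beta\log\log\log n)\rceil$ for large $n$. The set eventually contains $\theta^0$ exactly when $\beta>3/2$. It is then an interval of length of order $\sqrt{\log\log n/T}$, the order in the law of the iterated logarithm. No variance has to be estimated to construct it.

The same constant governs a fixed number of switches.

\begin{theorem}\label{T3}
Let Assumption \ref{A} hold. For every $k\ge1$,
\[
ck^{-1/2}e^{-\lambda k}\le\liminf_{n\to\infty}\V\big(\theta^0\notin\hT_n(k)\big)
\le\limsup_{n\to\infty}\V\big(\theta^0\notin\hT_n(k)\big)\le Ck^{1/2}e^{-\lambda k}.
\]
\end{theorem}
\begin{proof}
Let $m=\lfloor k/2\rfloor$. Overwhelmingly $A_n\in[cT,CT]$, and $e_n(k)=o(\sqrt T)$. Lemma \ref{Lred}(c), scaling and Lemma \ref{Lup} give the upper bound, uniformly in $P$.

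For the lower bound, take the prior with constant volatility $\bar\sigma$. Under it $X$ is a classical positive recurrent diffusion, and the ergodic theorem shows that $A_n/T$ tends to a positive constant. By Lemma \ref{Lred}(b), scaling and the portmanteau theorem, the lower limit is at least
\[
\pi_m=P\big(W(t)>qD_m(W;t)\big),
\]
which does not depend on $t>0$.

Let $m$ be large and take $\zeta$ from Lemma \ref{Llow} with $R=2$. Given $\zeta\le4Lm$, the oscillation of $W$ on $[\zeta,\zeta+1]$ is at most $1$ with a fixed positive probability. In that case $W(t)>qD_m(W;t)$ on this whole interval. Integrating over $t\le4Lm+1$ gives
$(4Lm+1)\pi_m\ge c\sqrt m\,e^{-2\lambda m}$.
Small $m$ are covered because $\pi_m$ is nonincreasing.
\end{proof}

\section{Several lemmas}

The first four lemmas concern equation \eqref{SDE} under Assumption \ref{A}. The last two concern only Brownian motion. By (A2), the functions $\partial_\theta^ja(\theta,\cdot)$, $j\le3$, are Lipschitz and of linear growth, uniformly in $\theta$. Put
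\[
\phi(\theta,\vartheta,x)=\int_0^1\dot a(\vartheta+u(\theta-\vartheta),x)\,du,
\]
so that $v_i(\theta)=v_i(\vartheta)-h(\theta-\vartheta)\phi(\theta,\vartheta,X_{i-1})$. We write $E_s$ for $E_P[\,\cdot\mid\F_s]$.

\begin{lemma}\label{Lavg}
Let $p\ge2$ be even and let $\ell=\ell_n\in[h,1]$ be deterministic. There is $c_0>0$ such that, overwhelmingly,
\begin{equation}\label{avg}
\ell\sum_{0\le j\ell<T}X(j\ell)^p\le C_pT,\qquad
\min_{\theta,\vartheta\in\Theta}h\sum_{i=1}^n\phi(\theta,\vartheta,X_{i-1})^2\ge c_0T,
\end{equation}
and $cT\le A_n\le CT$.
\end{lemma}
\begin{proof}
It\^o's formula with (A3), and the Burkholder--Davis--Gundy inequality, give for $0\le u\le1$
\begin{equation}\label{mom}
E_sX(s+u)^p\le e^{-\gamma u}X(s)^p+C_pu,\qquad
E_s|X(s+u)-X(s)|^p\le C_pu^{p/2}(1+X(s)^p).
\end{equation}
In particular $X(s)=O_*(1)$ uniformly in $s$. The martingale differences $X((j+1)\ell)^p-E_{j\ell}X((j+1)\ell)^p$ are $O_*(\sqrt\ell)$. Summing the first inequality of \eqref{mom}, we get
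\[
(1-e^{-\gamma\ell})\sum_{0\le j\ell<T}X(j\ell)^p\le x_0^p+C_p(T+1)+O_*(\sqrt T).
\]
This proves the first bound.

Next let $\chi\ge0$ be Lipschitz, compactly supported, and positive on a compact interval $I$ with centre $z$. Choose $R$ such that $\operatorname{sgn}(x-z)a(\theta^0,x)\le-1$ for $|x-z|\ge R$. Let $a^*=\max_{|x-z|\le R}|a(\theta^0,x)|$ and $\mu=2(a^*+1)/\underline\sigma^2$. Take $F\in C^2(\mathbb R)$ with
\[
F'(x)=\operatorname{sgn}(x-z)\big(1+(a^*+1)e^{\mu(R-|x-z|)}\big),\qquad x\notin I .
\]
For every $v\in[\underline\sigma^2,\bar\sigma^2]$, the function $a(\theta^0,\cdot)F'+\frac v2F''$ is at most $-1$ outside $I$. So it is at most $-1+C\chi$ everywhere. Since $F'$ is bounded, It\^o's formula gives
\[
C\int_0^T\chi(X(s))\,ds\ge T+O_*(\sqrt T).
\]
By \eqref{mom}, replacing the integral by $h\sum_i\chi(X_{i-1})$ costs $O_*(T\sqrt h)=O_*(\sqrt T)$.

By (A4), $\phi(\theta,\vartheta,\cdot)$ never vanishes identically. So $\Theta^2$ is covered by finitely many sets, on each of which $\phi^2$ dominates one such $\chi$. The second bound follows.

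Finally, $\int_0^T\dot a(\theta^0,X)^2ds$ differs from its Riemann sum by $O_*(\sqrt T)$. That sum lies in $[c_0T,CT]$ by \eqref{avg}, which gives the bounds on $A_n$.
\end{proof}

We call $w\in[1,\kappa]^n$ {\sl $\delta$-balanced at $\vartheta$} if
\[
\Big|\sum_{i=1}^nw_if(X_{i-1})v_i(\vartheta)\Big|\le\delta T
\quad\text{for all } f\in\mathcal C:=\{\dot a(\theta,\cdot),\ \ddot a(\theta,\cdot):\theta\in\Theta\}.
\]

\begin{lemma}\label{Lmin}
Suppose \eqref{avg} holds with $p=2$ and $\ell=h$. There is a constant $\delta_0>0$ with the following property. If $w$ is $\delta$-balanced at $\vartheta\in\Theta$ and $\delta\le\delta_0$, then its LSE $\hat\theta(w)$ is unique and $|\hat\theta(w)-\vartheta|\le2\delta/c_0$. If $\hat\theta(w)$ is interior to $\Theta$, then
\begin{equation}\label{lin}
\hat\theta(w)-\vartheta=J^{-1}\sum_iw_i\dot a(\vartheta,X_{i-1})v_i(\vartheta)\quad\text{for some }J\in[c_0T/2,CT].
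\end{equation}
\end{lemma}
\begin{proof}
The LSE minimizes $Q(\theta)=(2h)^{-1}\sum_iw_iv_i(\theta)^2$. Since $\phi(\theta,\vartheta,\cdot)$ is an average of functions in $\mathcal C$,
\[
Q(\theta)-Q(\vartheta)\ge\tfrac12c_0T(\theta-\vartheta)^2-\delta T|\theta-\vartheta| .
\]
So every minimizer satisfies $|\theta-\vartheta|\le2\delta/c_0$. For such $\theta$, with all functions evaluated at $X_{i-1}$,
\[
Q''(\theta)=h\sum_iw_i\dot a(\theta)^2-\sum_iw_i\ddot a(\theta)v_i(\vartheta)+(\theta-\vartheta)h\sum_iw_i\ddot a(\theta)\phi(\theta,\vartheta).
\]
The first term lies in $[c_0T,CT]$, and the other two are at most $C\delta T$ in absolute value. For small $\delta_0$ we obtain $Q''\in[c_0T/2,CT]$. This gives uniqueness. The mean value theorem for $Q'$ gives \eqref{lin}.
\end{proof}

\begin{lemma}\label{Lred}
There is $\eps_0\in(0,1/2)$ such that the following hold overwhelmingly. The oscillation of $W$ on $[A_n,A_{n+1}]$ is at most $1$. For all $k\le\eps_0T$, with $m=\lfloor k/2\rfloor$:

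\noindent{\rm(a)} $\hT_n(k)$ is a compact interval, and
\[
c\big(qD_m(W;A_n)-e_n(k)\big)\le T\rho_n(k)\le C\big(V_{k+1}(W;A_n)+e_n(k)\big).
\]
{\rm(b)} If $W(A_n)>qD_m(W;A_n)+e_n(k)$, then $\theta^0\notin\hT_n(k)$.

\noindent{\rm(c)} If $\theta^0\notin\hT_n(k)$, then $g(A_n)\ge qD_{m+1}(g;A_n)-e_n(k)$ for $g=W$ or $g=-W$.
\end{lemma}
\begin{proof}
{\sl Step 1: all weights are balanced at $\theta^0$.} With $a$ and its $x$-derivatives evaluated at $(\theta^0,X(s))$, It\^o's formula gives
\[
v_i(\theta^0)=\int_{t_{i-1}}^{t_i}\big(1+(t_i-s)a_x\big)dB(s)+\int_{t_{i-1}}^{t_i}(t_i-s)\big(a_xa\,ds+\tfrac12a_{xx}\,d\langle B\rangle(s)\big).
\]
The second integral is $O_*(h^2)$, and $nh^2=\Delta^2$. Hence, for $f\in\mathcal C$,
\begin{equation}\label{dec}
f(X_{i-1})v_i(\theta^0)=M^f(t_i)-M^f(t_{i-1})+R_i^f,\qquad \sum_i\sup_{f\in\mathcal C}|R_i^f|=O_*(1),
\end{equation}
where $dM^f=f(X_{i-1})(1+(t_i-s)a_x)\,dB$ on $(t_{i-1},t_i]$. By \eqref{avg}, overwhelmingly $\langle M^f\rangle(T)\le CT$ for all $f\in\mathcal C$.

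Apply Lemma \ref{Lsize}(i), with $\lfloor\eps_0T\rfloor+1$ increments, to the $O(n)$ functions $f$ whose parameter lies in a grid of mesh $1/n$ in $\Theta$. Overwhelmingly, for these $f$ and all $w\in\mathcal W_n(\lfloor\eps_0T\rfloor)$,
\[
\Big|\sum_iw_if(X_{i-1})v_i(\theta^0)\Big|\le C\sqrt{\eps_0}\,T,
\]
with $C$ independent of $\eps_0$. The sums are Lipschitz in the parameter of $f$, with a common constant that is $O_*(n)$. So the bound extends to all $f\in\mathcal C$.

Choose $\eps_0$ so small that Lemma \ref{Lmin} applies at $\theta^0$ and all the minimizers are interior. By \eqref{lin}, $\hat\theta(w)-\theta^0$ then has the sign of
\[
U(w)=\sum_iw_i\dot a(\theta^0,X_{i-1})v_i(\theta^0),
\]
and $T|\hat\theta(w)-\theta^0|\asymp|U(w)|$. The set $\mathcal W_n(k)$ is compact and star-shaped about any constant vector, and $\hat\theta(w)$ is continuous on it. So $\hT_n(k)$ is a compact interval. It misses $\theta^0$ if and only if $\min U>0$ or $\max U<0$, the extrema being over $\mathcal W_n(k)$.

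{\sl Step 2: removing the discretization.} Let $f=\dot a(\theta^0,\cdot)$ and
$M_n(t)=\sum_{t_i\le t}f(X_{i-1})v_i(\theta^0)$.
We claim that, overwhelmingly,
\begin{equation}\label{app}
V_l(M_n-M;T)\le\sqrt l\,T^{1/4}\qquad(1\le l\le T).
\end{equation}
By \eqref{mom}, $\langle M^f-M\rangle(T)=O_*(Th)=O_*(1)$, so this bracket is overwhelmingly at most $T^{1/8}$. Use Lemma \ref{Lsize}(i) with $l\lceil T^{1/8}\rceil$ increments and sum the probabilities over $l$. Overwhelmingly, $V_l(M^f-M;T)\le8\sqrt l\,T^{1/8}$ for all $l$. The remainders in \eqref{dec} contribute at most $T^{1/8}$.

The oscillation of $M$ on each $[t_{i-1},t_i]$, and on $[T_n,T_{n+1}]$, is $O_*(\sqrt h)$. Overwhelmingly all these oscillations are at most $T^{-3/8}$, which proves the first assertion of the lemma. It also shows that moving $2l$ times to the grid costs at most $2lT^{-3/8}\le2\sqrt l\,T^{1/8}$. This proves \eqref{app}.

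{\sl Step 3: the extreme weights.} For $g$ with $g(0)=0$, let
\[
\Lambda_k(g)=\inf\sum_{j=0}^kw_j\big(g(x_{j+1})-g(x_j)\big),
\]
where $0=x_0\le\dots\le x_{k+1}=T$ and $w_j\in[1,\kappa]$. Then $\min U=\Lambda_k(M_n)$ and $-\max U=\Lambda_k(-M_n)$. By \eqref{app},
\[
|\Lambda_k(\pm M_n)-\Lambda_k(\pm M)|\le e_n(k).
\]
In the infimum we may take $w_j\in\{1,\kappa\}$. The pieces with weight $\kappa$ then form at most $m+1$ intervals, and any $m$ intervals can occur. Therefore
\[
g(T)-qD_{m+1}(g;T)\le\Lambda_k(g)\le g(T)-qD_m(g;T).
\]
Changing time from $M$ to $W$ gives (b) and (c).

Since the constant weight $1$ gives $U=M_n(T)$, we also have
\[
\tfrac q2D_m(M_n;T)\le\max|U|\le\kappa V_{k+1}(M_n;T).
\]
With \eqref{app} this gives (a).
\end{proof}

The next lemma shows that frequent switches let the weighted data imitate any drift in the model.

\begin{lemma}\label{Lsteer}
Let $k_n/T\to\infty$ and $\delta>0$. Overwhelmingly there is a continuous map $\vartheta\mapsto w^\vartheta$ from $\Theta$ to $\mathcal W_n(k_n)$ such that $w^\vartheta$ is $\delta$-balanced at $\vartheta$ for every $\vartheta$.
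\end{lemma}
\begin{proof}
Fix $P$. Cut $[0,T]$ into at most $k_n+1$ blocks of length $\ell=h\lceil n/(k_n+1)\rceil\to0$, the last possibly shorter. For a full block $(s,s+\ell]$ put
\[
\beta_s=B(s+\ell)-B(s),\qquad \nu_s=\ell^{-1}E_s\beta_s^2\in[\underline\sigma^2,\bar\sigma^2],\qquad d_s=a(\vartheta,X(s))-a(\theta^0,X(s)).
\]
Let $\psi_s$ be $d_s\beta_s/\nu_s$ truncated at $\pm q/(\kappa+1)$. On a shorter last block put $\psi_s=0$. Give the block the weight $\frac{\kappa+1}2(1+\psi_s)\in[1,\kappa]$. This defines $w^\vartheta\in\mathcal W_n(k_n)$, continuous in $\vartheta$. The construction uses $P$ and $\theta^0$, which is harmless because only existence is claimed.

Fix $f\in\mathcal C$ and $\vartheta$. Let $\Gamma_s$ be the sum of $f(X_{i-1})v_i(\vartheta)$ over the block. If $u^-$ denotes the last grid point before $u$, then on a full block
\[
\Gamma_s=\int_s^{s+\ell}f(X(u^-))\,dB(u)+\int_s^{s+\ell}f(X(u^-))\big[a(\theta^0,X(u))-a(\vartheta,X(u^-))\big]du .
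\]
Write $O'(y)$ for a variable whose conditional $L^p$ norms given $\F_s$ are at most $C_py$ times a fixed power of $1+|X(s)|$. By \eqref{mom},
\[
\Gamma_s=f(X(s))\beta_s+O'(\ell),\qquad E_s\Gamma_s=-\ell f(X(s))d_s+O'(\ell^{3/2}).
\]
Truncation changes a number $y$ by at most $Cy^2$, so $\psi_s=d_s\beta_s/\nu_s+O'(\ell)$. Hence $E_s[\psi_s\Gamma_s]=\ell f(X(s))d_s+O'(\ell^{3/2})$. The leading terms cancel, and for some even $p$
\[
\big|E_s[(1+\psi_s)\Gamma_s]\big|\le C\ell^{3/2}(1+X(s)^p).
\]
By \eqref{avg}, the right sides add up to at most $C\sqrt\ell\,T$ overwhelmingly. The centred terms are martingale differences of size $O_*(\sqrt\ell)$, so their sum is $O_*(\sqrt T)$. A shorter last block contributes $O_*(1)$.

Thus, overwhelmingly, $|\sum_iw_i^\vartheta f(X_{i-1})v_i(\vartheta)|\le\delta T/2$ whenever $\vartheta$ and the parameter of $f$ lie in a grid of mesh $1/n$. The sum is Lipschitz in these two parameters with a constant that is $O_*(n)$. The lemma follows.
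\end{proof}

We turn to the two Brownian estimates.

\begin{lemma}\label{Lup}
For each $R>1$ there is $C_R$ such that, for all $m\ge1$,
\[
P\big(W(t)\ge qD_m(W;t)-m^{-1/2}\text{ for some }t\in[1,R]\big)\le C_R\sqrt m\,e^{-2\lambda m}.
\]
\end{lemma}
\begin{proof}
We may assume that $m$ is large. Constants may depend on $R$. Let $t$ be as in the event, and write $D_l=D_l(W;t)$ and $r^*=D_{m+1}-D_m$. By Lemma \ref{Lconc},
\begin{equation}\label{tan}
D_l\le D_m+(l-m)r^*\qquad(l\ge0).
\end{equation}

{\sl Step 1: locating $r^*$.} Outside an event of probability $e^{-2\lambda m}$ we have $\max_{[0,R]}W\le2\sqrt{\lambda Rm}$, and hence $D_m\le C_1\sqrt m$. Fix an integer $L_1\ge\max\{120\lambda,100C_1^2\}$. By Lemma \ref{Lsize}(ii), outside another event of probability $e^{-2\lambda m}$ we have
$D_{L_1m}\ge D_{L_1m}(W;1)\ge2C_1\sqrt m$.
Taking $l=0$ and $l=L_1m$ in \eqref{tan} gives
\[
C_1/L_1\le r^*\sqrt m\le C_1 .
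\]

{\sl Step 2: reduction to a random walk.} Put $\eps=m^{-1/2}$. There is a deterministic set of $O(\sqrt m)$ levels $r\asymp m^{-1/2}$, one of which satisfies $r\le r^*\le(1+\eps)r$. Let $N=N_r(t)$ for this level. Lemma \ref{Lren}(i) and \eqref{tan} give
$K_r(t)+Nr\le D_m+(N-m)r^*$. Therefore
\[
D_m\ge K_r(t)+mr-\eps r(N-m)^+,
\]
and so
\[
r^{-1}\big(W(t)-qK_r(t)\big)\ge qm-q\eps(N-m)^+-C .
\]
Now fix $r$, and scale it to $1$. Since $N_1\le j$ on $[\tau_{j-1},\tau_j]$, Lemma \ref{Lren}(ii) shows that the last inequality holds for some $t$ with probability at most $p(0)+p(\eps)$, where
\[
p(x)=P\big(Y_j+qxj\ge qm(1+x)-C\text{ for some }j\ge1\big).
\]

{\sl Step 3: Lundberg's bound.} The sequence $Y_j$ is a random walk with $Y_1=\xi_1$ and steps distributed as $\xi_2-\kappa\eta_1$. For $x\in\{0,\eps\}$ put $u=1-x-2\lambda x^2\in(0,1]$ and $s=qu/\kappa$. Then
\[
Ee^{s(\xi_2-\kappa\eta_1+qx)}=\frac{e^{sqx}}{(1-s)(1+\kappa s)}=\frac{e^{2\lambda ux}}{1+2\lambda ux+4\lambda^2ux^2}\le1,
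\]
because $e^y\le1+y+y^2$ on $[0,1]$. So $\exp\{s(Y_j+qxj)\}$ is a supermartingale, and its initial mean is bounded. Since $u(1+x)\ge1-C/m$, the maximal inequality gives
\[
p(x)\le Ce^{-2\lambda mu(1+x)}\le Ce^{-2\lambda m}.
\]
Summing over the $O(\sqrt m)$ levels completes the proof.
\end{proof}

\begin{lemma}\label{Llow}
There are constants $c,L,m_0$ such that, for $m\ge m_0$ and $2\le R\le e^{m^2}$, there is a stopping time $\zeta$ of $W$ with
\[
P(\zeta\le LmR^2)\ge c\sqrt m\,e^{-2\lambda m}\log R
\]
and with the following property. Suppose $\zeta<\infty$. Let $g$ be a path on $[0,t]$ with $g(0)=0$, formed by concatenating, in either order, the increments of $W$ on $[0,\zeta]$ and those of a continuous path of oscillation at most $1$. Then $g(t)-qD_m(g;t)\ge1$.
\end{lemma}
\begin{proof}
We shall choose a finite set $\mathcal R\subset[1,R]$ and let $\zeta$ be the first time $t$ at which
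\begin{equation}\label{exc}
W(t)-qK_r(t)\ge(qm+\kappa+1)r
\end{equation}
for some $r\in\mathcal R$.

The property of $g$ then follows. Cutting $m$ falls at the junction leaves at most $m+1$ falls. Each fall in the added piece is at most $1\le r$, so Lemma \ref{Lren}(i) gives $D_m(g;t)\le K_r(\zeta)+(m+1)r$. Also $g(t)\ge W(\zeta)-r$. Hence $g(t)-qD_m(g;t)\ge(\kappa-q)r=r\ge1$.

{\sl Step 1: one level.} Take $r=1$, $z=qm+\kappa+2$ and $\nu=\min\{j:Y_j\ge z\}$. By Lemma \ref{Lren}(ii), \eqref{exc} holds at $\tau_\nu'$ when $\nu<\infty$.

Let $\tilde P$ be the law under which the $\xi_i$ and $\eta_i$ are independent exponential variables with means $\kappa$ and $1/\kappa$ respectively. On the variables $(\xi_1,\eta_1,\dots,\eta_{j-1},\xi_j)$,
\[
dP/d\tilde P=\kappa e^{-qY_j/\kappa}.
\]
Under $\tilde P$ the walk has drift $q>0$. By lack of memory, $Y_\nu-z$ is exponential with mean $\kappa$, so it is at most $2\kappa$ with probability greater than $3/4$. By Kolmogorov's inequality, with $\tilde P$-probability at least $3/4$,
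\[
\Big|\sum_{i\le j}\xi_i-\kappa j\Big|+\Big|\sum_{i<j}\eta_i-j/\kappa\Big|\le C\sqrt m\qquad(j\le2m).
\]
On this event $\nu=m+O(\sqrt m)$. Recall that $W(\tau_\nu')=\sum_{i\le\nu}\xi_i-\sum_{i<\nu}\eta_i-1$, and put $\alpha=\kappa-1/\kappa$. The change of measure at $\nu$ gives
\[
P\big(\nu\le2m,\ |W(\tau_\nu')-\alpha m|\le C\sqrt m\big)\ge\tfrac12\kappa e^{-q(z+2\kappa)/\kappa}\ge ce^{-2\lambda m}.
\]
The durations $\tau_j-\tau_{j-1}$ have an exponential moment. So we can fix $L$ with $P(\tau_{2m}>Lm)\le e^{-4\lambda m}$.

Let $E_r$ be the event that \eqref{exc} holds for some $t\le Lmr^2$ and that
\begin{equation}\label{pin}
|W(Lmr^2)-\alpha mr|\le C_2\sqrt m\,r .
\end{equation}
For a suitable $C_2$, the strong Markov property at $\tau_\nu'$ shows that $P(E_1)\ge ce^{-2\lambda m}$. By scaling, $P(E_r)=P(E_1)$ for every $r$.

{\sl Step 2: different levels.} Condition \eqref{pin} makes the events $E_r$ almost disjoint. Let $\beta=8C_2/\alpha$, and let $\mathcal R$ consist of the powers of $1+\beta m^{-1/2}$ that lie in $[1,R]$. Then $|\mathcal R|\asymp\sqrt m\log R\le m^{5/2}$.

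For $r<r'$ in $\mathcal R$ we have $r'-r\ge\beta r'/(2\sqrt m)$. So on $E_r\cap E_{r'}$,
\[
W(Lmr'^2)-W(Lmr^2)\ge\alpha m(r'-r)-2C_2\sqrt m\,r'\ge\tfrac12\alpha m(r'-r).
\]
This increment is independent of $E_r$. Therefore
\[
P(E_r\cap E_{r'})\le P(E_1)\exp\Big\{-\frac{\alpha^2m(r'-r)}{8L(r'+r)}\Big\}\le P(E_1)e^{-c\sqrt m}.
\]
By Bonferroni's inequality, for large $m$,
\[
P(\zeta\le LmR^2)\ge P\Big(\bigcup_{r\in\mathcal R}E_r\Big)\ge|\mathcal R|\,P(E_1)\big(1-|\mathcal R|e^{-c\sqrt m}\big)\ge c\sqrt m\,e^{-2\lambda m}\log R.\qedhere
\]
\end{proof}

\section{An example}

Consider the Ornstein--Uhlenbeck equation
\[
dX(t)=-\theta^0X(t)\,dt+dB(t),\qquad \theta^0>0,
\]
with the band $\underline\sigma^2=0.5$, $\bar\sigma^2=1$ used in \cite{FF}. Assumption \ref{A} holds for any compact interval $\Theta$ with $\theta^0$ in its interior. Here $\kappa=2$ and $\lambda=1/4$. The set $\hT_n(k)$ consists of the projections onto $\Theta$ of the ratios
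\[
-\frac{\sum_iw_iX_{i-1}(X_i-X_{i-1})}{h\sum_iw_iX_{i-1}^2},\qquad w\in\mathcal W_n(k).
\]
Constant weights cancel, so $\hT_n(0)$ is a single point. For fixed $k$, Theorem \ref{T3} shows that the limiting upper capacity of a miss is $e^{-k/4+O(\log k)}$. Table \ref{tab} lists what Theorems \ref{T1} and \ref{T2} give for growing $k$.

\begin{table}[ht]
\centering
\caption{Quasi-sure behaviour of $\hT_n(k_n)$ when $\bar\sigma^2/\underline\sigma^2=2$}\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
$k_n$ & order of $\rho_n(k_n)$ & $\theta^0\in\hT_n(k_n)$\\
\midrule
$\lceil4\log\log n+\beta\log\log\log n\rceil$, $\beta\le6$ & $\sqrt{\log\log n/T}$ & fails infinitely often\\
$\lceil4\log\log n+\beta\log\log\log n\rceil$, $\beta>6$ & $\sqrt{\log\log n/T}$ & holds eventually\\
$\lceil T^\alpha\rceil$, $0<\alpha\le1$ & $T^{(\alpha-1)/2}$ & holds eventually\\
$n-1$ (all scenarios) & $1$ & holds eventually\\
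\bottomrule
\end{tabular}
\end{table}

In the last row every interior point of $\Theta$ is eventually the LSE of some prior, on the same data. By Theorem \ref{T1}(ii), this happens however narrow the band is.

The example also explains why we omitted the term $b(X)\,d\langle B\rangle$. With $b(x)=-x$, the residual of \cite{FF} for a constant scenario $\sigma$ is $X_i-X_{i-1}+(\theta+\sigma^2)X_{i-1}h$. The unconstrained estimates then fill an interval of length $\bar\sigma^2-\underline\sigma^2$ for every $n$. So with this term the set need not shrink even when $k=0$.

\section{Conclusion}

An observer with many priors can report all the resulting least squares estimates, and the number of allowed volatility switches decides what this report is worth. For nondecreasing $k_n\ge1$, the set both shrinks to the true parameter and eventually contains it, quasi surely, if and only if $k_n=o(T)$ and the series \eqref{series} converges. About $\lambda^{-1}\log\log n$ switches are needed, whatever the drift and the true volatility.

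Two matters remain open. Theorem \ref{T3} gives the exponential rate for fixed $k$, but its two bounds differ by a factor of order $k$. We have also treated only a scalar parameter; for a vector parameter, coverage is no longer decided by the signs of two extreme scores.

\end{document}
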